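# How Many Players Can Be Kept from Deviating? Nash Guarantees for Boolean Hedonic Games and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash stable partitions need not exist in Boolean hedonic games. We ask how many of the $n$ players can always be left without a profitable deviation. If preferences are both dichotomous and hedonic, the answer is exactly $\lceil n/2\rceil$. If they are dichotomous but goals, of unrestricted length, may refer to the whole partition, it is $\lceil W(n)\rceil$ or $\lceil W(n)\rceil+1$, where $W(n)\sim\ln n$ is the Lambert function. The first value is correct for almost all $n$. If preferences are hedonic but otherwise arbitrary, the answer lies between $c\sqrt n/\ln n$ and $\sqrt{2n}$, for an absolute constant $c>0$.

## 1 Introduction

In a hedonic game, players are to be divided into coalitions, and each judges the outcome by her own coalition alone (Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002). In the Boolean hedonic games of Aziz et al. (2015), preferences are also dichotomous: player $i$ has a propositional goal $\gamma_i$ and only cares whether it holds. Aziz et al. show that the Nash stable partitions are those that satisfy

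$$\bigwedge_{i\in N}\big((\hat\exists i\,\gamma_i)\to\gamma_i\big), \tag{1}$$

where $\hat\exists i\,\gamma_i$ says that $i$ can achieve her goal by moving on her own. They observe that no partition need satisfy (1). They also propose to relax each of the two assumptions on preferences.

In this paper, we ask how many conjuncts of (1) can always be satisfied together, and how much of that guarantee survives when either assumption is dropped. The three answers have different orders of magnitude.

| Preferences | Players who can always be kept from deviating |
|---|---|
| dichotomous and hedonic | exactly $\lceil n/2\rceil$ (Theorem 1) |
| dichotomous only | $\lceil W(n)\rceil$ or $\lceil W(n)\rceil+1$ (Theorem 2) |
| hedonic only | between $c\sqrt n/\ln n$ and $\sqrt{2n}$ (Theorem 3) |

Here $W(n)$ is the solution of $We^W=n$. The first result is elementary. The second rests on an identity that distributes best responses almost evenly over all partitions. Our main result is the lower bound in the third, which holds for every hedonic game, whatever its representation.

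## 2 Preliminaries

**Partitions and lines.** Let $N=\{1,\dots,n\}$. We write $S+j$ for $S\cup\{j\}$. As in Aziz et al., every partition includes the empty coalition, and $\pi|_{-i}$ is the partition that $\pi$ induces on $N\setminus\{i\}$. For a partition $\tau$ of $N\setminus\{i\}$, the *line* $(i,\tau)$ consists of the partitions $\pi$ with $\pi|_{-i}=\tau$. It has one element for each coalition of $\tau$ that $i$ could join.

**Preferences.** The language $L_N$ has an atom $ij$ for each pair of players, true when they share a coalition. Every set of partitions is definable in $L_N$. Player $i$ has *dichotomous* preferences if she has a goal $\gamma_i\in L_N$, prefers the partitions that satisfy it to those that do not, and is otherwise indifferent. Her preferences are *hedonic* if they are given by a utility $u_i(S)$ for each coalition $S\ni i$. They are both exactly when her goal can be written using only atoms that mention $i$.

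**Stable players.** Player $i$ is *stable* at $\pi$ if she strictly prefers no partition on the line $(i,\pi|_{-i})$ to $\pi$. With dichotomous preferences, this is her conjunct of (1). Every line of $i$ contains a partition at which she is stable.

The *value* of a game is the largest number of players stable at one partition. We write $\sigma_{DH}(n)$, $\sigma_D(n)$ and $\sigma_H(n)$ for the least value of an $n$-player game whose preferences are, respectively, dichotomous and hedonic, dichotomous, and hedonic.

**Example 1.** Let $\gamma_1=12$, $\gamma_2=\neg12$ and $\gamma_3=13\wedge\neg23$. At every partition, exactly one of players 1 and 2 is stable. At $[123]$, player 3 is unsatisfied but stable, because she cannot separate the other two. The value is therefore 2.

## 3 Boolean Hedonic Games

Under both assumptions, one of the two trivial partitions attains the guarantee.

**Theorem 1.** $\sigma_{DH}(n)=\lceil n/2\rceil$.

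*Proof.* The players who are satisfied when alone are stable at $[1|\cdots|n]$. The others are stable at $[1\cdots n]$, where the only deviation is to be alone. One of these groups has at least $\lceil n/2\rceil$ members.

Conversely, take disjoint copies of the two-player game $(12,\neg12)$ of Aziz et al., and add a player with goal $\top$ if $n$ is odd. Each pair always has exactly one stable member. ∎

It is hard to recognise when more is possible.

**Proposition 1.** *For hedonic goals given as formulas and even $n$, it is NP-hard to distinguish games of value $n$ from games of value $n/2$.*

*Proof.* Let $\varphi$ be a formula in $y_1,\dots,y_{n/2}$. Obtain $\varphi_i^+$ by replacing each $y_j$ with $ij$, and $\varphi_i^-$ by replacing it with $\neg ij$, where $ii$ means $\top$. In the game of disjoint pairs, replace $\gamma_i$ by $\gamma_i\vee\varphi_i^+\vee\varphi_i^-$. If $\varphi$ is unsatisfiable, the preferences are unchanged. Otherwise, let $T$ index the true variables of a model of $\varphi$. The partition into $T$ and $N\setminus T$ satisfies every goal. ∎

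## 4 Beyond Hedonic Preferences

We now allow arbitrary goals in $L_N$. Let $B_n$ be the number of partitions of $n$ players.

**Lemma 1.** *Whatever the preferences over partitions, the value is at least $nB_{n-1}/B_n\ge W(n)$.*

*Proof.* There are $nB_{n-1}$ lines, each containing a partition at which its player is stable. So the average number of stable players is at least $b_n:=nB_{n-1}/B_n$.

The sequence $B_n/n!$ is log-concave (Bender and Canfield, 1996), which means that $b_n$ is non-decreasing. The recurrence for the Bell numbers gives

$$\frac n{b_n}=\sum_{k=0}^{n-1}\binom{n-1}{k}\frac{B_{n-1-k}}{B_{n-1}}=\sum_{k=0}^{n-1}\frac{b_{n-1}\cdots b_{n-k}}{k!}\le e^{b_n}.$$

Hence $b_n\ge W(n)$. ∎

This averaging argument turns out to be almost exact.

**Lemma 2.** *If $d\ge1$ is an integer and $n\le(d-1)e^d+1$, then $\sigma_D(n)\le d$.*

*Proof.* For $s\ge0$, put

$$\omega_s=e^{-d}\sum_{k\ge0}\frac{d^k\,s!}{(s+k)!}.$$

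These weights are positive and decreasing, with $\omega_0=1$, $d\omega_1=1-e^{-d}$, and

$$s\,\omega_{s-1}=d\,\omega_s+s\,e^{-d}\qquad(s\ge1). \tag{2}$$

Let $Z(\tau)=\sum_{S\in\tau}\omega_{|S|}$, including the empty coalition. Each line $(i,\tau)$ distributes one unit, sending $\omega_{|S|}/Z(\tau)$ to the partition in which $i$ joins $S$.

For all $\pi$ and $i$ we have $Z(\pi|_{-i})\ge Z(\pi)-\omega_1>0$. Indeed, removing $i$ lowers $Z$ by $\omega_1$ if she is alone, and raises it otherwise. By (2), the total that $\pi$ receives is at most

$$\frac{\sum_{\emptyset\ne S\in\pi}|S|\,\omega_{|S|-1}}{Z(\pi)-\omega_1}=\frac{d(Z(\pi)-1)+ne^{-d}}{Z(\pi)-\omega_1}\le d.$$

The last inequality is equivalent to $n\le(d-1)e^d+1$.

By the integrality theorem for flows, each line can select one of its partitions so that no partition is selected more than $d$ times. Let $\gamma_i$ hold exactly at the partitions selected by lines of $i$. Then $i$ is stable exactly where $\gamma_i$ holds, so the value is at most $d$. ∎

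**Theorem 2.** *Let $d=\lceil W(n)\rceil$. With goals of unrestricted length, $d\le\sigma_D(n)\le d+1$. Moreover, $\sigma_D(n)=d$ whenever $n\le(d-1)e^d+1$, which holds for a set of $n$ of density one.*

*Proof.* As $n\le de^d\le de^{d+1}+1$, the bounds follow from Lemmas 1 and 2. The exceptional integers lie in the intervals $((k-1)e^k+1,\,ke^k]$. Up to $n$ there are at most $\sum_{k\le d}e^k\le2e^d$ of them, whereas $n>(d-1)e^{d-1}$. ∎

**Example 2.** Among a million players with hedonic goals, 500,000 can always be made stable. With arbitrary goals the guarantee is exactly 12, since $11e^{11}<10^6<11e^{12}$.

## 5 Beyond Dichotomous Preferences

In this section, preferences are hedonic. We begin with a game of small value.

**Proposition 2.** $\sigma_H(n)<\sqrt{2n}$.

*Proof.* Let $u_i(S)=|S|$ if $i=\max S$, and $u_i(S)=0$ otherwise. A stable player is the maximum of her coalition, as otherwise she would rather be alone. Suppose $i<j$ are both stable. Since $j$ could join the coalition of $i$, her own must be strictly larger. Thus $k$ stable players lie in coalitions of $k$ different sizes, and $k(k+1)/2\le n$. ∎

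This game needs many levels of preference, as the next result shows.

**Proposition 3.** *A hedonic game in which every player has at most $k$ indifference classes has value at least $n/(k(k+1))$.*

*Proof.* Take utilities in $\{1,\dots,k\}$ and let $U_k=N$. For $\ell=k,\dots,1$, choose a maximal family $F_\ell$ of disjoint subsets of $U_\ell$, each of size at most $\ell$ and with a designated member whose utility for it is at least $\ell$. Remove them to obtain $U_{\ell-1}$. As $U_0=\emptyset$, we have $\sum_\ell\ell|F_\ell|\ge n$. So $|F_\ell|\ge2n/(k(k+1))$ for some $\ell$.

Form the coalitions of this $F_\ell$ and put everybody else in one coalition $J$. Move each designated member to $J$ independently with probability $1/2$. Apart from her original coalition and $J$, each of her options gives a subset of $U_\ell$ of size at most $\ell+1$. Its utility is at most $\ell$, because $\ell=k$ or $F_{\ell+1}$ is maximal. Hence one of her two positions is a best response, and she is stable with probability at least $1/2$. ∎

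For general preferences, we give each player a threshold, and look for many disjoint coalitions that meet the thresholds of some members but of few outsiders. We first sample one coalition. A fixed point then makes it rare for any given player to be involved. Finally, we repeat the sampling. To keep the samples disjoint without biasing them much, we hide the players already used inside a random mask.

**Parameters.** A subset is *$\alpha$-random* if it contains each eligible player independently with probability $\alpha$. Assume that $n$ is sufficiently large, and set

$$m=\lceil\ln n\rceil,\quad r=\frac1{2m^2},\quad \eta=1-(1-r)^m,\quad \rho=(1-\eta)r,\quad D=40m\sqrt n,\quad \beta=\frac{4D}n.$$

Then $\eta\le1/(2m)$ and $1/(4m^2)\le\rho\le1/4$.

Take integer utilities with $u_j(\{j\})=0$, all smaller than an integer $H$. For thresholds $t\in\{0,\dots,H\}^N$, the *applicants* to a set $S$ are

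$$A_t(S)=\{j\notin S: u_j(S+j)\ge t_j\}.$$

**Sampling one coalition.** Let $Y$ be a $\rho$-random set of *active* players. A *sampler* is a randomised procedure that learns about $Y$ only by *inspecting* players, each at most once, to see whether they are active. Ours returns a coalition $Q$ together with a larger reserve $R$, inside which the coalition will later be redrawn.

**Lemma 3.** *For each $t$ there is a sampler that returns either nothing or a pair $Q\subseteq R$ of sets of inspected active players, with the following properties. Here $\nu(S)$ is the probability that it returns a pair with $Q=S$.*

*(i) Given $Q$, the set $R\setminus Q$ is a $(1/D)$-random subset of $N\setminus Q$.*

*(ii) The expected number of inspections is at most $D/2$. A player with $t_j=H$ is inspected with probability less than $\beta$.*

*(iii) $\sum_S\nu(S)|A_t(S)|\le3D/2$.*

*(iv) If $|A_t(\emptyset)|\ge D$, then $\sum_S\sum_{j\in A_t(S)}\min\{\nu(S)/D,\ \nu(S+j)\}\ge1/16$.*

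*Proof.* Write $a(S)=|A_t(S)|$, and call the sets $S+j$ with $j\in A_t(S)$ the *children* of $S$. If $a(\emptyset)<D$, return nothing.

Give every player three independent coins, each showing heads with probability $\kappa$, where $(1-\kappa)^3=1-\rho$. She is active if some coin shows heads. A sampler can simulate the coins by drawing them from their conditional law when it inspects her. Let $L=\lceil6n/D\rceil\le7n/D$. As $\kappa\ge\rho/3\ge1/(12m^2)$,

$$L/\kappa\le84m^2n/D\le D/16. \tag{3}$$

*Stage 1.* We grow a set from $\emptyset$, one applicant at a time. Let $p(S)$ be the probability that $S$ is reached. We maintain

$$p(S)\le c(S):=\begin{cases}a(S)D^{-|S|}&\text{if }a(S)\ge D,\\0&\text{otherwise.}\end{cases} \tag{4}$$

This holds for $\emptyset$. Extend $p$ and $c$ additively to families of sets.

Suppose $p$ is determined on the sets of size $s<L$. For a family $\mathcal C$ of $(s+1)$-sets, let $\Gamma(\mathcal C)$ consist of the $s$-sets with $p>0$ that have more than half their children in $\mathcal C$. Choose $\mathcal C_s$ maximal under inclusion subject to

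$$c(\mathcal C_s)\le2p(\Gamma(\mathcal C_s)).$$

The empty family qualifies, so this is possible. Growth *stops* at the sets in $\mathcal S_s=\Gamma(\mathcal C_s)$.

We claim that the other $s$-sets with $p(S)>0$ admit distributions $q_S$ on $A_t(S)$ such that

$$q_S(j)\le\frac2{a(S)},\qquad\sum_{(S,j):\,S+j=C}p(S)q_S(j)\le\frac{c(C)}2\quad\text{for all }C. \tag{5}$$

Consider the network in which each such $S$ has supply $p(S)$, the arcs to its children have capacity $2p(S)/a(S)$, and each $C$ can absorb $c(C)/2$. Take a cut with the family $\mathcal C'$ of $(s+1)$-sets on the source side. It pays $c(\mathcal C')/2$, and at least $p(S)$ for each $S\notin\mathcal S_s\cup\Gamma(\mathcal C')$. If it were smaller than the total supply, we would have

$$c(\mathcal C')<2p(\Gamma(\mathcal C')\setminus\mathcal S_s).$$

Then $\mathcal C'\not\subseteq\mathcal C_s$, and $\mathcal C_s\cup\mathcal C'$ would contradict maximality. The max-flow min-cut theorem gives (5).

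At such a set $S$, draw $j$ from $q_S$, conditioned on her first coin not having been looked at. Look at that coin. Move to $S+j$ on heads, and draw again on tails. Abort, returning nothing, if size $L$ is reached, or if a draw is needed when at least $D/4$ draws have been made in total.

Before any draw, the excluded players have $q_S$-mass at most $(D/4)(2/D)=1/2$. Each draw thus yields $j$ with probability at most $2q_S(j)$, and it succeeds with probability $\kappa$ whoever is drawn. So the probability of moving from $S$ to $S+j$ is at most $2q_S(j)$. Now (5) gives (4) for size $s+1$.

At most $L$ draws succeed, so the expected number of draws is at most $L/\kappa$. By (3), we run out of draws with probability at most $1/4$. By (4), size $L$ is reached with probability at most $\binom nL nD^{-L}\le n(e/6)^L\le1/4$. Writing $\mathcal S=\bigcup_s\mathcal S_s$ and $\mathcal C=\bigcup_s\mathcal C_s$, we obtain

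$$\tfrac12\le p(\mathcal S)\le1,\qquad c(\mathcal C)\le2. \tag{6}$$

*Stage 2.* For $S\in\mathcal S$, let $f(S)=p(S)/a(S)\le D^{-|S|}$. For $C\in\mathcal C$, let $f^*(C)$ be the largest $f(S)$ over the $S\in\mathcal S$ with child $C$, or 0 if there is none. Both functions are 0 elsewhere. Having stopped at $S$, take one of two equally likely branches.

- In the first, put $Q=S$ with probability $D/a(S)$.
- In the second, look at the second coins of $A_t(S)$ in random order until some player $j$ shows heads, and propose $S+j$.

Since $\kappa D\ge16$, a head is found with probability at least $1/2$. Overall, each $C$ is therefore proposed with probability at least $f^*(C)/4$. Accept it as $Q$ with the probability that reduces this to exactly $f^*(C)/4$. In all remaining cases, return nothing. Thus

$$\nu=\tfrac D2f+\tfrac14f^*.$$

*Stage 3.* Select each player outside $Q$ independently with probability $1/(\kappa D)$. Let $R$ consist of $Q$ and the selected players whose third coin shows heads. This gives (i).

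The expected number of inspections is at most $L/\kappa+1/\kappa+n/(\kappa D)\le3D/16$. A player with $t_j=H$ is never an applicant, so she is inspected with probability at most $1/(\kappa D)\le D/(16n)$. This gives (ii).

For (iii), the first branch contributes $Dp(\mathcal S)/2\le D/2$. In the second, sets with $a(C)<D$ contribute at most $D/2$. For the other sets $f^*(C)a(C)\le Dc(C)$, so by (6) they contribute at most $D/2$.

For (iv), each $S\in\mathcal S$ has more than $a(S)/2$ children in $\mathcal C$, and each of them contributes at least $f(S)/4$. The sum is at least $p(\mathcal S)/8\ge1/16$. ∎

**Choosing thresholds.** For $\theta\in[0,H]^N$, the *$\theta$-sampler* independently rounds each $\theta_j$ to $t_j\in\{\lfloor\theta_j\rfloor,\lceil\theta_j\rceil\}$ with mean $\theta_j$, and then runs the sampler of Lemma 3.

A run gives each player three *scores* in $[0,1]$. The score $x_j$ indicates whether $j$ was inspected. If a pair is returned, let $\mu$ be the conditional law of $Q$ given $(t,R)$, and put

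$$v_j=\sum_{S:\,j\in A_t(S)}\mu(S),\qquad w_j=\sum_{S:\,j\in A_t(S)}\min\{\mu(S),\mu(S+j)\}.$$

Otherwise put $v_j=w_j=0$. From now on we regard $\mu$ as a fixed function of $(t,R)$. It is supported on subsets of $R$, so $w_j=0$ unless $j\in R$.

**Lemma 4.** *There is a $\theta$ such that $\mathbb Ex_j\le\beta$, $\mathbb Ev_j\le\beta$ and $\mathbb Ew_j\le4/n$ for all $j$, and $\sum_j\mathbb Ew_j\ge1/16$.*

*Proof.* The load $\ell_j(\theta)=\mathbb E(x_j+v_j)$ is continuous in $\theta$. By (ii) and (iii), $\sum_j\ell_j\le2D$, and $\ell_j<\beta$ if $\theta_j=H$. By Brouwer's theorem, the map

$$\theta_j\mapsto\min\{H,\max\{0,\theta_j+\ell_j(\theta)-\beta\}\}$$

has a fixed point. There, $\ell_j>\beta$ would force $\theta_j=H$, so every load is at most $\beta$. Also, $\theta_j>0$ forces $\ell_j\ge\beta$, which can hold for at most $2D/\beta=n/2$ players. Hence $|A_t(\emptyset)|\ge n/2\ge D$ for every rounding $t$.

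Given $t$, property (i) says that $(Q,R)$ has probability $\nu(Q)D^{-|R\setminus Q|}(1-1/D)^{n-|R|}$. Summing over $R\supseteq S+j$ yields

$$\mathbb E[w_j\mid t]=\sum_{S:\,j\in A_t(S)}\min\{\nu(S)/D,\ \nu(S+j)\}.$$

Thus $\mathbb Ew_j\le\mathbb Ev_j/D\le4/n$, and (iv) gives the last claim. ∎

**Masks.** Fix this $\theta$. We can generate $Y$ by drawing an $\eta$-random *mask* $M$ and then an $r$-random subset of $N\setminus M$. The next lemma, a hypercontractive inequality, limits the effect of conditioning on $M$. We write $\|X\|_\lambda=(\mathbb E|X|^\lambda)^{1/\lambda}$.

**Lemma 5.** *Let $\lambda=m^2$. Every function $g\ge0$ satisfies $\big\|\mathbb E[g(Y)\mid M]\big\|_\lambda\le\|g(Y)\|_{1+2\eta}$.*

*Proof.* For $1\le q\le\lambda$, a tensor product of contractions from $L^q$ to $L^\lambda$ is a contraction (Bonami, 1970; Beckner, 1975). So it suffices to treat one player. By scaling and continuity, let $g$ be 1 if she is inactive and $1+z$ if she is active, with $z>-1$. The logarithms of the two sides are

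$$F(z)=\frac{\ln\big(\eta+(1-\eta)(1+rz)^\lambda\big)}{\lambda},\qquad G(z)=\frac{\ln\big(1-\rho+\rho(1+z)^{1+2\eta}\big)}{1+2\eta}.$$

Both vanish at 0 and have positive derivatives. Using $\rho=(1-\eta)r$,

$$\frac\rho{F'(z)}-\frac\rho{G'(z)}=\eta\big[(1+rz)^{1-\lambda}-1\big]-(1-\rho)\big[(1+z)^{-2\eta}-1\big]. \tag{7}$$

Recall that $\lambda r=1/2$ and $1-\rho\ge3/4$. For $z\ge0$, Bernoulli's inequality gives

$$1-(1+rz)^{1-\lambda}\le\min\{1,z/2\}\le\frac{3z}{2(1+z)},\qquad1-(1+z)^{-2\eta}\ge\frac{2\eta z}{1+z}.$$

So (7) is non-negative and $F'\le G'$. For $z=-y<0$, it gives

$$(1-ry)^{1-\lambda}-1\le\frac1{1-y/2}-1\le y,\qquad(1-y)^{-2\eta}-1\ge2\eta y.$$

So (7) is non-positive and $F'\ge G'$. In both cases $F(z)\le G(z)$. ∎

Call a mask *good* if, for all $j$,

$$\mathbb E[x_j\mid M]\le e^2\beta,\qquad\mathbb E[v_j\mid M]\le e^2\beta,\qquad\mathbb E[w_j\mid M]\le4e^2/n. \tag{8}$$

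Take any score. Let $b\in[1/n,1]$ be its bound from Lemma 4, and let $g(Y)\in[0,1]$ be its expectation given $Y$. Then

$$\|g(Y)\|_{1+2\eta}\le b^{1/(1+2\eta)}\le bn^{2\eta}\le eb.$$

By Lemma 5 and Markov's inequality, $\mathbb E[g(Y)\mid M]$ exceeds $e^2b$ with probability at most $e^{-m^2}$. Hence a mask is bad with probability at most $3ne^{-m^2}$.

**Disjoint samples.** Let $K=\lfloor1/(7000\beta)\rfloor$, which is of order $\sqrt n/\ln n$.

**Lemma 6.** *There are at most $K$ outcomes $(t^k,R_k)$ of the $\theta$-sampler such that the sets $R_k$ are disjoint and their scores satisfy*

$$\sum_k\sum_jw_j^k\Big(1-\sum_{l\ne k}v_j^l\Big)\ge\frac K{40}. \tag{9}$$

*Proof.* Give each player a face-down stack of $m$ cards, each independently marked with probability $r$. We play $K$ rounds, during which some cards are turned over.

At the start of round $k$, complete each player's turned cards to a hand of $m$ with fresh dummy cards, also marked with probability $r$. Let $M_k$ be the set of players whose hand contains a mark. Given the history, the dummies have the same law as the unturned cards. The hands therefore have the same joint law as the original stacks. So, unconditionally, $M_k$ is exactly $\eta$-random.

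Skip the round, with all scores 0, if $M_k$ is bad or some stack is exhausted. Otherwise run the $\theta$-sampler with fresh internal randomness. When it inspects a player in $M_k$, answer that she is inactive. When it inspects any other player, turn her next card and answer that she is active if and only if it is marked. Given the history and $M_k$, this is a run conditioned on $M=M_k$.

Every member of $R_k$ has a turned marked card, and so lies in all later masks. The sets $R_k$ are thus disjoint.

The bounds (8) hold for the scores of each round, conditionally on all earlier rounds. In particular, a given stack is exhausted with probability at most $\binom Km(e^2\beta)^m\le1/m!$. Each round is therefore skipped with probability at most

$$\varepsilon=3ne^{-m^2}+n/m!=o(1/n).$$

Since $M_k$ is $\eta$-random and $\sum_jw_j\le n$, Lemma 4 gives $\sum_j\mathbb Ew_j^k\ge1/16-n\varepsilon$. For $l\ne k$, conditioning on the history before the later of the two rounds gives $\mathbb E[w_j^kv_j^l]\le4e^4\beta/n$. The left side of (9) thus has expectation at least

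$$K\Big(\frac1{16}-n\varepsilon\Big)-4e^4\beta K^2\ge K\Big(\frac1{32}-n\varepsilon\Big)\ge\frac K{40}.$$

Choose a realisation that attains this bound, and keep the rounds that returned a pair. ∎

We can now assemble a partition.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $n\ge2$,*

$$c\,\frac{\sqrt n}{\ln n}\le\sigma_H(n)<\sqrt{2n}.$$

*Proof.* The upper bound is Proposition 2. Every game has value at least 1, so for the lower bound we may assume that $n$ is large.

Take the outcomes of Lemma 6, with their distributions $\mu_k$. Draw sets $Q_k\subseteq R_k$ independently from these distributions. Form the coalitions $Q_k$, and put all other players in one coalition $J$.

Fix $k$ and $j\in R_k$. With probability at least $1-\sum_{l\ne k}v_j^l$, we have $j\notin A_{t^l}(Q_l)$ for all $l\ne k$. Fix any such choice of these $Q_l$. If $j\in A_{t^k}(S)$, then, utilities being integers,

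$$u_j(S+j)\ge t_j^k\ge\lfloor\theta_j\rfloor\ge t_j^l-1\ge u_j(Q_l+j)\qquad(l\ne k).$$

Also $u_j(S+j)\ge0=u_j(\{j\})$.

For such a set $S\subseteq R_k$, the choices $Q_k=S+j$ and $Q_k=S$ give partitions on the same line of $j$. In the first she joins $S$, and in the second she joins $J$. No other option is better than joining $S$, so she is stable in at least one of the two.

The pairs $\{S,S+j\}$ are disjoint for different $S$. Hence $j$ is stable with conditional probability at least $w_j^k$. By (9), the expected number of stable players is at least $K/40$. ∎

## 6 Related Work and Conclusions

The model, formula (1) and the two-player counterexample are due to Aziz et al. (2015). Peters (2016) studies the complexity of dichotomous hedonic games, and shows that they always have an individually stable partition, where the coalition being joined may veto a move. Bullinger and Kraiczy (2024) study the existence of stable partitions in random hedonic games. Counting the agents who violate stability is familiar from matching, where Chen et al. (2018) treat it as an optimisation problem. We know of no earlier worst-case bounds on the number of Nash stable players for the three classes considered here.

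Technically, Section 4 is closest to hat guessing: a player sees $\pi|_{-i}$, and her best response is a guess at her own coalition. With $n$ players and $k$ colours, exactly $\lfloor n/k\rfloor$ correct guesses can be guaranteed (see Butler et al., 2008). Averaging over lines comes from that literature, and the rounding of guessing strategies by flows appears in Aggarwal et al. (2005). In our setting the colours have no names and lines have different lengths, which is what the weights in (2) compensate for.

In Section 5, the threshold map is the usual price adjustment of equilibrium theory, and Lemma 5 follows the two-point method of Bonami (1970) and Beckner (1975). The masks were motivated in part by an observation of Benjamini et al. (2005): two runs of an algorithm that rarely reads any given bit are nearly independent.

At least three questions remain. First, Theorem 3 leaves a logarithmic gap, and its proof gives no efficient algorithm. We conjecture that $\sigma_H(n)=\Theta(\sqrt n)$. Second, the goals in Lemma 2 may be exponentially long, and we have not determined the guarantee for goals of polynomial size. Third, Proposition 3 gives a linear guarantee for any fixed number of preference levels, but the best dependence on that number is open.

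## References

G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan. Derandomization of auctions. In *STOC*, 2005.

H. Aziz, P. Harrenstein, J. Lang, and M. Wooldridge. Boolean hedonic games. arXiv preprint, 2015. Also in *KR*, 2016.

W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

E. A. Bender and E. R. Canfield. Log-concavity and related properties of the cycle index polynomials. *Journal of Combinatorial Theory, Series A*, 74:57–70, 1996.

I. Benjamini, O. Schramm, and D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. In *STOC*, 2005.

A. Bogomolnaia and M. O. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38:201–230, 2002.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20:335–402, 1970.

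M. Bullinger and S. Kraiczy. Stability in random hedonic games. arXiv:2406.01373, 2024.

S. Butler, M. T. Hajiaghayi, R. D. Kleinberg, and T. Leighton. Hat guessing games. *SIAM Journal on Discrete Mathematics*, 22:592–605, 2008.

J. Chen, D. Hermelin, M. Sorge, and H. Yedidsion. How hard is it to satisfy (almost) all roommates? In *ICALP*, 2018.

J. H. Drèze and J. Greenberg. Hedonic coalitions: Optimality and stability. *Econometrica*, 48:987–1003, 1980.

D. Peters. Complexity of hedonic games with dichotomous preferences. In *AAAI*, 2016.
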